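# A Short Proof of the Error Bounds for Conditional Stochastic Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Huang, Li and Shen bounded the 2-Wasserstein and Kullback–Leibler errors of conditional generators whose drift and score are fitted by deep ReLU networks. We give a short proof of these bounds for the same estimators and architectures. Beyond textbook facts, it uses only the known bound on the pseudo-dimension of ReLU networks. It needs no population flow, no uniqueness theorem for Fokker–Planck equations and no imported approximation theorem. We also correct the power of the noise level in the score bound, and we relax a boundedness hypothesis that cannot hold when the interpolation contains noise.

## 1. Introduction

A stochastic interpolation joins a reference distribution to a target by an explicit random path (Albergo, Boffi and Vanden-Eijnden, 2023). Its drift and score are conditional expectations. They can therefore be fitted by least squares and inserted into an ordinary or stochastic differential equation (ODE or SDE) that generates samples.

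Huang, Huang, Li and Shen (2023), cited below as HHLS, analyzed the conditional version of this method. Their main result is the rate $n^{-2\beta/(2\beta+k+d)}$, up to logarithms, for three errors: that of the fitted fields (their Theorem 5.5), the squared Wasserstein error of the ODE generator (Theorem 6.3), and the Kullback–Leibler (KL) error of the SDE generator (Theorem 6.5).

Their proof truncates the responses and applies a deviation inequality of Györfi et al. (2002). It assembles four network constructions of Lu et al. (2021) and repairs the result near cell boundaries with median networks. It then identifies the laws of the population generators through a uniqueness theorem of Le Bris and Lions (2008), which requires a further assumption.

The present proof avoids all of these steps.

- **Stochastic error.** One symmetrization and one exponential moment suffice. The responses are not truncated.
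- **Approximation error.** The network computes exactly with binary digits, using two elementary gates. One passage to the limit handles the cell boundaries for every input distribution.
- **Sampling error.** Each fitted generator is compared directly with the interpolation. No regularity of the true drift or score is used in this step.

Two defects of the original statements need attention. The factor $\gamma^{-1}$ in the score bound should be $\gamma^{-2}$, where $\gamma$ is the noise level. Also, the hypotheses of HHLS are contradictory when $\gamma>0$. We therefore work under weaker hypotheses that can be satisfied, and deduce the printed statements afterwards.

Section 2 gives the setting. Sections 3 and 4 state the bounds for the fields and the generators, and Section 5 gives an example. Section 6 discusses earlier work and Section 7 concludes. All proofs are in the Appendix.

## 2. Conditional stochastic interpolation

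### 2.1. Definitions

Let $X\in\mathbb R^k$ be a covariate, let $(I_t)$ be a random path in $\mathbb R^d$, and put $p=k+d$. With $\eta\sim N(0,\mathrm{Id}_d)$ independent of $(X,I)$, define
$$Y_t=I_t+\gamma(t)\eta,\qquad 0\le t\le1 .$$
Write $\mu_{t,x}$ for the law of $Y_t$ given $X=x$. HHLS take $I_t=\mathcal I(Y_0,Y_1,t)$ and $\gamma(0)=\gamma(1)=0$, so that $\mu_{0,x}$ is the reference law and $\mu_{1,x}$ is the target.

**Assumption 1.** The paths of $I$ and the function $\gamma$ are continuous on $[0,1]$ and $C^1$ on $(0,1)$, and $E|I_0|^2+\int_0^1E|\dot I_t|^2dt<\infty$. Either $\gamma\equiv0$, or $\gamma>0$ on $(0,1)$.

Statements about the score or the SDE always refer to the second case. The drift, denoiser and score are
$$b^*(x,y,t)=E[\dot Y_t\mid X=x,Y_t=y],\qquad \kappa^*(x,y,t)=E[\eta\mid X=x,Y_t=y],\qquad s^*=-\kappa^*/\gamma .$$

For $\beta>0$ put $q=\lceil\beta\rceil-1$. A vector function is *$(\beta,B)$-smooth* on a set if, coordinatewise, its partial derivatives of orders $0,\dots,q$ are bounded by $B$ and those of order $q$ are $(\beta-q)$-Hölder with constant $B$. The sub-Gaussian norm is $\|Z\|_\psi=\inf\{c>0:Ee^{|Z|^2/c^2}\le2\}$. Throughout, $n\ge2$, and $C$ denotes constants depending only on $k,d$ and the smoothness indices.

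### 2.2. Estimators and generators

We use the architecture of HHLS. Let $U=\lceil n^{p/(8\beta+4p)}\rceil$. The class $\mathcal F_n(\beta,B)$ consists of the fully connected ReLU networks that map $\mathbb R^p$ into $[-B,B]^d$ and have width and depth
$$\mathcal W=38(q+1)^23^pp^{q+2}\,U\lceil\log_28U\rceil,\qquad \mathcal D=21(q+1)^2\,U\lceil\log_28U\rceil+2p .$$

The data are $n$ independent copies of $(X,I,\eta)$. For each $t$, let $\hat b(\cdot,t)$ be a least squares fit of $\dot Y_t$ on $(X,Y_t)$ over $\mathcal F_n(\beta,B_b(t))$. Let $\hat\kappa(\cdot,t)$ be a least squares fit of $\eta$ on $(X,Y_t)$ over $\mathcal F_n(\beta',B_\kappa(t))$, and put $\hat s=-\hat\kappa/\gamma$. As in HHLS, minimizers are taken to exist. All fields are taken to be jointly measurable. The risks, averaged also over the data, are
$$e_b(t)=E|(\hat b-b^*)(X,Y_t,t)|^2,\qquad e_s(t)=E|(\hat s-s^*)(X,Y_t,t)|^2 .$$

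Given $u:(0,1)\to(0,\infty)$, the two generators start from $\mu_{0,x}$ and solve
$$dZ_t=\hat b(x,Z_t,t)\,dt,\qquad dZ_t=(\hat b+u\hat s)(x,Z_t,t)\,dt+\sqrt{2u(t)}\,dW_t .$$
Their laws at time $1$ are $\hat\mu^{\rm ode}_x$ and $\hat\mu^{\rm sde}_x$. Any weak solution of the SDE may be used.

## 3. Error bounds for the estimated drift and score

Both fits are instances of one regression problem. Let $(\xi,R)\in\mathbb R^p\times\mathbb R^d$ be random, and put $f^*(\xi)=E[R\mid\xi]$ and $\|f\|^2=E|f(\xi)|^2$. Let $\hat f$ be a least squares fit over $\mathcal F=\mathcal F_n(\beta,B)$ to $n$ independent copies of $(\xi,R)$.

### 3.1. Stochastic error

**Lemma 3.1.** *If $\|R\|_\psi\le\sigma$, then*
$$E\|\hat f-f^*\|^2\le2\inf_{f\in\mathcal F}\|f-f^*\|^2+C(B+\sigma)^2\,\frac{U^4\log^7n}{n}.$$

### 3.2. Approximation error

**Lemma 3.2.** *Let $A\ge1$. If $\|f^*\|<\infty$ and $f^*$ is $(\beta,B)$-smooth on $[-A,A]^p$, then*
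$$\inf_{f\in\mathcal F}\|f-f^*\|^2\le CB^2A^{2\beta}U^{-8\beta/p}+E\big[(\sqrt dB+|f^*(\xi)|)^2\,1\{|\xi|\ge A\}\big].$$

### 3.3. Nonasymptotic upper bounds

**Assumption 2.** For each $t\in(0,1)$, the numbers $\lambda(t)=\max\{1,\|(X,Y_t)\|_\psi\}$ and $\sigma(t)=\|\dot Y_t\|_\psi$ are finite. On the cube $[-A,A]^p$ with $A=2\lambda(t)\sqrt{\log n}$, the function $b^*(\cdot,t)$ is $(\beta,B_b(t))$-smooth and $\kappa^*(\cdot,t)$ is $(\beta',B_\kappa(t))$-smooth.

The bounds $B_b$ and $B_\kappa$ may depend on $n$. Define
$$r_n(\beta)=n^{-\frac{2\beta}{2\beta+p}}\log^{\max\{7,\beta\}}n,\qquad G_b=B_b^2\lambda^{2\beta}+\sigma^2,\qquad G_\kappa=B_\kappa^2\lambda^{2\beta'}+1 .$$

**Theorem 3.3.** *Under Assumptions 1 and 2, for every $t\in(0,1)$,*
$$e_b(t)\le CG_b(t)\,r_n(\beta),\qquad e_s(t)\le C\gamma(t)^{-2}G_\kappa(t)\,r_n(\beta').$$

## 4. Sampling properties of the generators

### 4.1. Error bounds for the generated distributions

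For almost every $x$, Assumption 1 also holds conditionally on $X=x$. In the next two lemmas we condition on such an $x$ and drop it from the notation. The field $v$ is measurable, and $\nu_t$ is the law of $Z_t$, with $\nu_0=\mu_0$.

**Lemma 4.1.** *Let $v$ be $l$-Lipschitz in $y$, with $\int_0^1\sup_y|v(y,t)|\,dt<\infty$. If $dZ_t=v(Z_t,t)\,dt$, then*
$$W_2^2(\mu_1,\nu_1)\le e^{2l+1}\int_0^1E|(b^*-v)(Y_t,t)|^2\,dt .$$

**Lemma 4.2.** *Let $u(t)$ and $\sup_y|v(y,t)|^2/u(t)$ be integrable. If $dZ_t=v(Z_t,t)\,dt+\sqrt{2u(t)}\,dW_t$, then*
$$\mathrm{KL}(\mu_1\|\nu_1)\le\int_0^1\frac{E|(b^*+us^*-v)(Y_t,t)|^2}{4u(t)}\,dt .$$

Together with Theorem 3.3, these give the main result. Put $\tilde\beta=\min\{\beta,\beta'\}$.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold.*

*(i) If $B_b$ is integrable and $\hat b$ is $l$-Lipschitz in $y$ for a nonrandom $l$, then*
$$EW_2^2(\mu_{1,X},\hat\mu_X^{\rm ode})\le e^{2l+1}\int_0^1e_b\,dt\le Ce^{2l}\,r_n(\beta)\int_0^1G_b\,dt .$$

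*(ii) If $u$, $B_b^2/u$ and $uB_\kappa^2/\gamma^2$ are integrable, then*
$$E\,\mathrm{KL}(\mu_{1,X}\|\hat\mu_X^{\rm sde})\le\frac12\int_0^1\Big(\frac{e_b}u+ue_s\Big)dt\le Cr_n(\tilde\beta)\int_0^1\Big(\frac{G_b}u+\frac{uG_\kappa}{\gamma^2}\Big)dt .$$

*(iii) Let $\gamma(t)=\sqrt{2t(1-t)}$ and $u\equiv1$. Suppose that $\lambda(t)$, $\|\dot I_t\|_\psi$ and $E|s^*(X,Y_t,t)|^2$ are bounded in $t$. If $B_b\le\Lambda$ and $B_\kappa\le\Lambda\gamma$ for some $\Lambda\ge1$, then the expected KL error is $O(\Lambda^2r_n(\tilde\beta)\log n)$.*

The last integrand in (ii) is at least $2|\dot\gamma|/\gamma$, so its integral diverges when $\gamma$ vanishes at an endpoint. Part (iii) shows that the first inequality in (ii) can still give the rate in that case.

### 4.2. The theorems in their original form

Let (H) denote the hypotheses of Theorem 5.5 of HHLS. They imply Assumption 1 and include the following.

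- $X$ is bounded, $Y_0$ and $Y_1$ have densities, and $Y_0$ is independent of $X$.
- The coordinates of $I_t$ and $\dot I_t$ are sub-Gaussian with positive parameters $B_I(t)$ and $B_{I'}(t)$.
- $B_b,B_\kappa\ge1$ and $B_b>B_{I'}+|\dot\gamma|$.
- The smoothness bounds of Assumption 2 hold on all of $\mathbb R^p$. (Their local Hölder class uses one constant for all compact sets.)

Thus (H) implies Assumption 2. Put $H_b=B_b^5(B_I+\gamma)^{2\beta}$ and $H_\kappa=B_\kappa^5(B_I+\gamma)^{2\beta'}$. Let $\bar r_n$ be $r_n$ with $7$ replaced by $8$.

**Corollary 4.4** (HHLS, Theorems 5.5, 6.3 and 6.5). *Assume (H), and let $j\in\{1,2\}$.*

*(i) For each $t\in(0,1)$, $e_b(t)=H_b(t)\,O(\bar r_n(\beta))$ and $e_s(t)=\gamma(t)^{-j}H_\kappa(t)\,O(\bar r_n(\beta'))$. The constants are uniform in $t$ if $\inf_t(B_I+\gamma)>0$.*

*(ii) If $H_b$ is integrable and $\hat b$ is $l$-Lipschitz in $y$ for a fixed $l$, then $EW_2^2(\mu_{1,X},\hat\mu_X^{\rm ode})=O(\bar r_n(\beta))$.*

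*(iii) If $H_b/u$ and $uH_\kappa/\gamma^{j}$ are integrable, then $E\,\mathrm{KL}(\mu_{1,X}\|\hat\mu_X^{\rm sde})=O(\bar r_n(\tilde\beta))$.*

HHLS print $j=1$. That exponent comes from extracting $\gamma^{-1}$ from a squared norm without squaring it, and their argument gives $j=2$ once this is corrected. We derive the case $j=2$ from Theorems 3.3 and 4.3. The case $j=1$ is true, but only vacuously, by the next proposition. We use the proposition for nothing else.

**Proposition 4.5.** *If $\gamma(t)>0$ and $Y_t$ is sub-Gaussian, then $\kappa^*(\cdot,t)$ is unbounded. Hence (H) forces $\gamma\equiv0$.*

## 5. An example

Assumption 2, unlike (H), allows noise. Let $Y_1=f_0(X)+\epsilon$, where $X$ is bounded, $f_0$ is $(\beta,1)$-smooth on $\mathbb R^k$, and $Y_0,\epsilon$ are standard normal, with $X,Y_0,\epsilon$ independent. Take $I_t=(1-t)Y_0+tY_1$ and $\gamma(t)=\sqrt{2t(1-t)}$. Then
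$$\mu_{t,x}=N(tf_0(x),\mathrm{Id}_d),\qquad b^*=f_0(x),\qquad s^*=tf_0(x)-y .$$
Theorem 4.3(iii) applies with $\beta'=\beta$ and $\Lambda$ of order $\sqrt{\log n}$. The KL error is $O(r_n(\beta)\log^2n)$, with no early stopping.

The same model shows that $\gamma^{-2}$ cannot be replaced by $\gamma^{-1}$ in Theorem 3.3. Take $B_\kappa$ constant in $t$. With a positive probability that does not depend on $t$, every coordinate of every sampled $\eta$ exceeds $B_\kappa$. On that event the constant network $(B_\kappa,\dots,B_\kappa)$ is a least squares fit. Since $E\kappa^*(X,Y_t,t)=0$, choosing this fit gives $e_s(t)\ge c_n\gamma(t)^{-2}$ for all $t$, with $c_n>0$.

## 6. Related work

### 6.1. Regression with deep networks

The proof of Lemma 3.1 is the offset symmetrization argument of Liang, Rakhlin and Sridharan (2015), run conditionally on the unbounded responses.

The approximation rate in Lemma 3.2 is that of Lu et al. (2021) and Jiao et al. (2023). Storing many bits in one weight goes back to Bartlett, Maiorov and Meir (1998). The closest construction to ours is that of Kong et al. (2025) for Heaviside networks. They evaluate Taylor polynomials on binary digits, and they note that two ReLU units approximate a threshold unit. We use both ideas.

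Nagler (2026) simplifies the standard interpolation, monomial and median modules and obtains sharper uniform bounds. None of these modules is needed here, because only an $L^2$ bound is required and the prescribed width leaves room for any layer of polylogarithmic size.

### 6.2. Stability of generators

Bounds of the form in Lemmas 4.1 and 4.2 appear in Albergo and Vanden-Eijnden (2023), in Albergo, Boffi and Vanden-Eijnden (2023) and, for general Fokker–Planck equations, in Bogachev, Röckner and Shaposhnikov (2016).

Differentiating $W_2^2$ through an optimal coupling is classical (Ambrosio, Gigli and Savaré, 2008, Section 8.4). It becomes elementary here because the interpolation already has differentiable paths. Differentiating the logarithm of a backward solution along a second process is also a known device; see, for example, Qian, Ren and Wang (2023). We apply the resulting inequality twice, to the interpolation and to the generator, and this replaces the uniqueness theory.

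Huang, Li and Huang (2027) treat a different, jointly fitted estimator for additive interpolations and ODE sampling. Their argument imports a network approximation theorem and couples the fitted flow to a characteristic of the population equation.

## 7. Conclusions and discussion

The error bounds for conditional stochastic interpolation follow from four short lemmas. The argument also lowers the power of the envelope from $5$ to $2$ and dispenses with Assumption 5 of HHLS, which their proofs of Theorems 6.3 and 6.5 invoke. Two limitations of the original result remain. The Lipschitz property of $\hat b$ is a hypothesis of the Wasserstein bound, and optimization and discretization errors are not treated.

# Appendix

## A. Supporting results

Besides standard analysis and Itô's formula, we use four facts.

**(F1)** (Bartlett et al., 2019.) Let $f$ range over the real-valued ReLU networks of a fixed architecture with $\mathcal D$ hidden layers and $\mathcal S$ parameters. The sets $\{(z,a):f(z)>a\}$ have VC dimension at most $c\,\mathcal{SD}\log\mathcal S$, where $c$ is universal.

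**(F2)** (Sauer's lemma.) A class of VC dimension $\Pi$ picks out at most $(m+1)^\Pi$ subsets of any $m$ points.

**(F3)** (Backward equation; Stroock and Varadhan, 1979, Section 3.2.) Let $w\in C_c^\infty(\mathbb R^{d+1};\mathbb R^d)$, $f\in C_c^\infty(\mathbb R^d)$ and $d\zeta_\tau=w(\zeta_\tau,\tau)\,d\tau+\sqrt2\,dW_\tau$. Then $\Psi(y,\tau)=E[e^{f(\zeta_T)}\mid\zeta_\tau=y]$ lies in $C_b^{2,1}(\mathbb R^d\times[0,T])$ and solves $\partial_\tau\Psi+\Delta\Psi+\langle w,\nabla\Psi\rangle=0$.

**(F4)** (Donsker–Varadhan and Pinsker.) For probability measures on $\mathbb R^d$,
$$\mathrm{KL}(\mu\|\nu)=\sup_{f\in C_c^\infty}\Big\{\int f\,d\mu-\log\int e^f\,d\nu\Big\}\ge2\,\mathrm{TV}(\mu,\nu)^2 .$$

## B. Proofs

### B.1. Proof of Lemma 3.1

Write $P$ and $P_n$ for the population and empirical means. For $f\in\mathcal F$ put
$$g=f(\xi)-f^*(\xi),\qquad \varepsilon=R-f^*(\xi),\qquad \ell_f=|g|^2-2\langle\varepsilon,g\rangle,\qquad h=3|g|^2-8\langle\varepsilon,g\rangle .$$
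Since $P\langle\varepsilon,g\rangle=0$, we have $P\ell_f=\|f-f^*\|^2$. Since $\hat f$ minimizes $P_n\ell_f$,
$$E\|\hat f-f^*\|^2\le2\inf_f\|f-f^*\|^2+E\sup_f(P-2P_n)\ell_f .$$
Moreover $2(P-2P_n)\ell_f=(P-P_n)h-(P+P_n)|g|^2$. By Jensen's inequality we may replace $P$ by the mean over an independent second sample. Swap corresponding observations according to independent random signs $\omega_i$, and split the supremum between the two samples. This gives
$$E\sup_f(P-2P_n)\ell_f\le\frac1n\,E\sup_f\sum_{i=1}^n(\omega_ih_i-|g_i|^2).\tag{B.1}$$

Condition on the sample and let $K=C(B+\max_i|R_i|+\max_i|f^*(\xi_i)|)$. For a suitable $C$ and any value of $f(\xi_i)$ in $[-B,B]^d$, we have $|h_i|\le K|g_i|$, and the $i$th summand is $K$-Lipschitz in that value.

Round every coordinate of every $f(\xi_i)$ up to a multiple of $B/n$. This changes the sum by at most $CK^2$. The rounded values of one coordinate are determined by its comparisons with the levels $jB/n$, $|j|\le n$, at the $n$ sample points. By (F1) and (F2), the number of rounded arrays is therefore at most $N=(2n)^{2d\Pi}$, where
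$$\Pi\le C\,\mathcal W^2\mathcal D^2\log n\le CU^4\log^5n .$$

For each rounded array, the inequality $\cosh x\le e^{x^2/2}$ gives
$$E_\omega\exp\Big\{\frac2{K^2}\sum_i(\omega_ih_i-|g_i|^2)\Big\}\le\exp\sum_i\Big(\frac{2h_i^2}{K^4}-\frac{2|g_i|^2}{K^2}\Big)\le1 .$$
By Jensen's inequality, the expected maximum of the $N$ sums is at most $\frac12K^2\log N$.

Jensen's inequality also gives $\|f^*(\xi)\|_\psi\le\sigma$, and shows that $E\max_i|R_i|^2$ and $E\max_i|f^*(\xi_i)|^2$ are at most $\sigma^2\log 2n$. Hence $EK^2\le C(B+\sigma)^2\log n$, and (B.1) is at most $C(B+\sigma)^2U^4\log^7n/n$. ∎

### B.2. Proof of Lemma 3.2

We may assume that $U$ exceeds a constant depending on $p$ and $\beta$, since otherwise the zero network suffices. Until Step 4 we allow threshold units $1\{x\ge0\}$ alongside ReLU units $x_+$. Carrying a nonnegative number to the next layer costs one unit.

*Step 1: two gates.*

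- **Product.** For $w\in[0,1]$ and bits $a_1,\dots,a_r$, one unit computes $wa_1\cdots a_r=(w+a_1+\dots+a_r-r)_+$.
- **Digits.** For $w_1\in[0,1)$, the recursion $a_j=1\{w_j\ge\frac12\}$, $w_{j+1}=2w_j-a_j$ yields the binary digits of $w_1$. Each digit takes one layer with the two units $w_j,a_j$.

*Step 2: reading a table.* Let $\theta:\{1,\dots,M\}^4\to\{0,1\}$ be arbitrary. Suppose that the indicator vectors $\chi^1,\dots,\chi^4\in\{0,1\}^M$ of four indices $i_1,\dots,i_4$ are available in every layer. Put $w_{abc}=\sum_{j\le M}2^{-j}\theta(a,b,c,j)\in[0,1)$. Then
$$w_{i_1i_2i_3}=\sum_{c}\sum_{b}\Big(\sum_aw_{abc}\chi^1_a\Big)\chi^2_b\chi^3_c,\qquad \theta(i_1,i_2,i_3,i_4)=\sum_j\chi^4_j\,\mathrm{digit}_j(w_{i_1i_2i_3}).$$
In the first formula each term $(b,c)$ is one product gate, because the inner sum is linear in $\chi^1$ and lies in $[0,1)$. Place the $M$ terms with index $c$ in layer $c$, and keep a running total. Then extract the $M$ digits, keeping a running total of the second formula. Reading the table thus takes $2M+O(1)$ layers with at most $M+4$ units each.

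*Step 3: the network.* The function $g(z)=f^*(2Az-A\mathbf 1)/(B(2A)^\beta)$ is $(\beta,1)$-smooth on $[0,1]^p$. Put
$$m=\lfloor p^{-1}\log_2U\rfloor,\qquad M=2^{mp}\le U,\qquad h=2^{-4m}\le16\,U^{-4/p},\qquad L=4m(q+1).$$
Divide $[0,1)^p$ into $M^4$ half-open cubes $Q$ of side $h$, with lower corners $z_Q$. Round the Taylor coefficients $\partial^\alpha g(z_Q)/\alpha!$, $|\alpha|\le q$, to vectors $c_\alpha(Q)$ whose coordinates have the form $-1+\sum_{j\le L}2^{1-j}\theta_j$ with bits $\theta_j$. The number of bits for each cube is
$$J\le d(q+1)p^qL\le4(q+1)^2p^q\log_2U .$$

On input $\xi$ with $|\xi|<A$, the network forms $z=(\xi+A\mathbf 1)/(2A)$ and proceeds as follows.

1. It extracts and keeps the first $L$ digits of each coordinate of $z$. They define a point $\tilde z$ in the same cube $Q$ as $z$.
2. The $4mp$ leading digits determine $Q$. Split into four groups of $mp$, they encode four indices in $\{1,\dots,M\}$. Each entry of the four indicator vectors is a product of digits and their complements, so one layer of $4M$ units computes them all.
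3. It reads the $J$ bits of $Q$ from $J$ tables in parallel, by Step 2.
4. It computes $\sum_{|\alpha|\le q}c_\alpha(Q)(\tilde z-z_Q)^\alpha$ exactly. This is a polynomial of degree at most $q+1$ in $J+pL$ available bits, so one layer of $O(\log^{q+1}U)$ product gates suffices.
5. It multiplies by $B(2A)^\beta$ and clips each coordinate to $[-B,B]$ by $x\mapsto(x+B)_+-(x-B)_+-B$.

The value in item 4 differs from $g(z)$ through the rounding of $z$, the Taylor remainder and the rounding of the coefficients. Since $2^{-L}=h^{q+1}$, the total is at most
$$C\big(2^{-L\min\{\beta,1\}}+h^\beta+2^{-L}\big)\le Ch^\beta .$$
Clipping cannot increase the error. The output $F$ therefore satisfies $|F-f^*|\le CBA^\beta U^{-4\beta/p}$ when $|\xi|<A$, and $|F|\le\sqrt dB$ everywhere. So $\|F-f^*\|^2$ obeys the claimed bound.

For large $U$, the depth is $L+2M+O(1)\le3U\le\mathcal D$, and the width is at most
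$$J(M+4)+4M+O(\log^{q+1}U)\le5(q+1)^2p^q\,U\log_2U\le\mathcal W/2 .$$

*Step 4: removing the thresholds.* Replace each threshold unit by $(Nx+1)_+-(Nx)_+$. This at most doubles the width. After padding with idle units and identity layers, we obtain a network $F_N\in\mathcal F$.

The replacement equals $1\{x\ge0\}$ unless $-1/N<x<0$. By induction over the layers, for each fixed input we have $F_N=F$ once $N$ is large enough. All $F_N$ take values in $[-B,B]^d$, so dominated convergence gives $\|F_N-F\|\to0$. ∎

### B.3. Proof of Theorem 3.3

Take $\xi=(X,Y_t)$ and $A=2\lambda\sqrt{\log n}$, so that $P(|\xi|\ge A)\le2n^{-4}$. By the Cauchy–Schwarz inequality, the last term in Lemma 3.2 is at most $C(B+\sigma)^2n^{-2}$. Both $U^4/n$ and $U^{-8\beta/p}$ are at most $Cn^{-2\beta/(2\beta+p)}$. Lemmas 3.1 and 3.2 now give
$$E\|\hat f-f^*\|^2\le C(B^2\lambda^{2\beta}+\sigma^2)\,r_n(\beta).$$
Apply this with $R=\dot Y_t$, and then with $R=\eta$ and $\beta'$ in place of $\beta$. Finally, $|\hat s-s^*|^2=\gamma^{-2}|\hat\kappa-\kappa^*|^2$. ∎

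### B.4. Proof of Lemma 4.1

As curves in $L^2$, both $Y$ and $Z$ are continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$. Their $L^2$ derivatives are $\dot Y_t$ and $v(Z_t,t)$ for almost every $t$. By the triangle inequality, $\delta(t)=W_2^2(\mu_t,\nu_t)$ is also continuous and locally absolutely continuous.

Fix a time $t$ at which all three derivatives exist. Couple $Y_t$ and $Z_t$ optimally. Given this pair, draw each of the two paths from its conditional law given its own position at time $t$. Each path keeps its law, and $E[\dot Y_t\mid Y_t,Z_t]=b^*(Y_t,t)$.

Now $\delta(t')\le E|Y_{t'}-Z_{t'}|^2$ for all $t'$, with equality at $t'=t$. The two sides therefore have the same derivative at $t$:
$$\delta'(t)=2E\langle Y_t-Z_t,\;b^*(Y_t,t)-v(Z_t,t)\rangle\le(2l+1)\delta(t)+E|(b^*-v)(Y_t,t)|^2 .$$
The inequality follows by adding and subtracting $v(Y_t,t)$. Since $\delta(0)=0$, Grönwall's inequality finishes the proof. ∎

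### B.5. Proof of Lemma 4.2

Put $\tau(t)=\int_0^tu$ and $T=\tau(1)$. Say that a continuous process $\xi$ with $\xi_0\sim\mu_0$ *has drift $a$* if, for every $\phi\in C_b^{2,1}(\mathbb R^d\times[0,T])$, the function $t\mapsto E\phi(\xi_t,\tau(t))$ is locally absolutely continuous on $(0,1)$ and
$$\frac d{dt}E\phi=E\big[u(\partial_\tau\phi+\Delta\phi)+\langle a,\nabla\phi\rangle\big]\quad\text{for almost every }t.\tag{B.2}$$
Here $a$ is evaluated at $(\xi_t,t)$. The function $\phi$, and $w$ below, are evaluated at $(\xi_t,\tau(t))$. Write $\|a\|_\xi^2=\int_0^1E|a|^2/(4u)\,dt$.

*Step 1: both processes have a drift.* By Itô's formula, $Z$ has drift $v$. For $Y$, the chain rule and Gaussian integration by parts in $\eta$ give
$$\frac d{dt}E\phi=E\big[u\,\partial_\tau\phi+\langle\dot Y_t,\nabla\phi\rangle\big],\qquad 0=E\big[\Delta\phi-\gamma^{-1}\langle\eta,\nabla\phi\rangle\big].$$
Add $u$ times the second identity to the first, and condition on $Y_t$. This shows that $Y$ has drift $v^*=b^*+us^*$.

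*Step 2: comparison with a smooth drift.* Let $\xi$ have drift $a$. Take $w,f,\zeta,\Psi$ as in (F3), with $\zeta_0\sim\mu_0$, and let $\pi_w$ be the law of $\zeta_T$. Since $\Psi\ge e^{\min f}$, the function $\phi=\log\Psi$ lies in $C_b^{2,1}$. It satisfies
$$\partial_\tau\phi+\Delta\phi=-\langle w,\nabla\phi\rangle-|\nabla\phi|^2 .$$
Hence (B.2) becomes
$$\frac d{dt}E\phi=E\big[\langle a-uw,\nabla\phi\rangle-u|\nabla\phi|^2\big]\le\frac{E|a-uw|^2}{4u}.$$
We have $\phi(\cdot,T)=f$, and $E\phi(\xi_0,0)\le\log\int e^fd\pi_w$ by Jensen's inequality. Integrating in $t$ and taking the supremum over $f$, we obtain from (F4) that
$$\mathrm{KL}\big(\mathrm{Law}(\xi_1)\,\|\,\pi_w\big)\le\|a-uw\|_\xi^2 .\tag{B.3}$$

*Step 3: applying (B.3) twice.* The map $\tau$ is a homeomorphism of $[0,1]$ onto $[0,T]$. After this change of variable, $\|v-uw\|_Y^2+\|v-uw\|_Z^2$ is the squared distance from $v/u$ to $w$ in $L^2$ of a finite Borel measure on $\mathbb R^d\times[0,T]$. By hypothesis $v/u$ lies in this space. So there are $w_j\in C_c^\infty$ for which both terms tend to zero.

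Applied to $Z$, (B.3) shows that $\pi_{w_j}\to\nu_1$ in total variation. By (F4), KL is lower semicontinuous under this convergence. Applied to $Y$, (B.3) then gives
$$\mathrm{KL}(\mu_1\|\nu_1)\le\liminf_j\|v^*-uw_j\|_Y^2=\|v^*-v\|_Y^2 .\qquad∎$$

### B.6. Proof of Theorem 4.3

Condition on the data and on $X$. For (i), apply Lemma 4.1 with $v=\hat b$. For (ii), apply Lemma 4.2 with $v=\hat b+u\hat s$, and use $|a+a'|^2\le2|a|^2+2|a'|^2$. In both cases, take expectations and insert Theorem 3.3.

In (iii), $|\gamma\dot\gamma|\le1$, so $\sigma=O(1/\gamma)$. Theorem 3.3 then gives $e_b+e_s=O(\Lambda^2r_n(\tilde\beta)/\gamma^2)$. Also, $s^*$ and $b^*=E[\dot I_t\mid X,Y_t]-\gamma\dot\gamma s^*$ are bounded in $L^2$, while $|\hat b|,|\hat s|\le\sqrt d\Lambda$. Hence $e_b+e_s=O(\Lambda^2)$ as well. In the first inequality of (ii), use the former bound on $[1/n,1-1/n]$ and the latter elsewhere. ∎

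### B.7. Proof of Corollary 4.4

Let $j=2$. Under (H), $\lambda=O(1+B_I+\gamma)$ and $\sigma\le CB_b$. Hence $G_b=O(H_b)$ and $G_\kappa=O(H_\kappa)$, with constants that depend on $t$ only through a lower bound for $B_I+\gamma$. Theorem 3.3 gives (i).

Theorem 4.3 gives (ii) and (iii) once $B_I+\gamma$ is bounded away from zero. The function $E|Y_t|^2$ is continuous on $[0,1]$ and at most $C(B_I+\gamma)^2$, so it suffices to show that it never vanishes. In (iii) this is clear, because $\gamma>0$ on $(0,1)$ and $Y_0,Y_1$ have densities.

In (ii), let $Y'$ be a conditionally independent copy of $Y$ given $X$, and put $V(t)=E|Y_t-Y_t'|^2\le2E|Y_t|^2$. Comparing $b^*$ with the $l$-Lipschitz field $\hat b$, we get for almost every $t$
$$V'(t)=2E\langle Y_t-Y_t',\,b^*(X,Y_t,t)-b^*(X,Y_t',t)\rangle\ge-2lV(t)-4\sqrt{V(t)e_b(t)} .$$
By (i), $e_b(t)\to0$ as $n\to\infty$. Thus $V'\ge-2lV$, and $V(t)\ge e^{-2l}V(0)>0$. (HHLS state the Lipschitz condition in the maximum norm, which changes $l$ by a factor of at most $\sqrt d$.)

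Finally, $j$ occurs only in assertions about the case $\gamma>0$. Proposition 4.5 shows that this case does not arise under (H), so the corollary also holds for $j=1$. ∎

### B.8. Proof of Proposition 4.5

The density $\rho_x$ of $\mu_{t,x}$ is a Gaussian convolution, so it is smooth and positive. Differentiating the convolution gives $\nabla\log\rho_x=-\kappa^*(x,\cdot,t)/\gamma(t)$.

If $\kappa^*(\cdot,t)$ were bounded, there would be a constant $c$ with $\rho_x(y)\ge\rho_x(0)e^{-c|y|}$ for almost every $x$ and all $y$. Then $Ee^{c|Y_t|}=\infty$, which is impossible for a sub-Gaussian vector. ∎
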